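# Information and Computation Thresholds for Inferring Latent Similarities from a Sparse Multiplex Social Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiplex social network is the unlabeled union of $K$ small-world graphs, one for each latent similarity metric. We ask how many of these metrics can be recovered, and how finely, when each category has constant average degree $k$. In our model, nodes are placed independently and uniformly on a torus in each category, ties follow Kleinberg's inverse-power law, and no local edges are guaranteed.

We first determine the information limit. For every constant $K$, the largest fraction of nodes whose distances can be recovered down to neighborhoods of $n^\alpha$ nodes, up to $o(n)$ mistakes, is the 2-core fraction of a random graph of average degree $k\alpha$. For $\alpha>e/k$, a polynomial-time algorithm approaches this limit whenever $K<e^{k/e}/k$. When $K>4ke^{k/e}$, low-degree polynomials cannot detect which pairs are close; this last result assumes that the link probability is flat on the nearest polylogarithmically many nodes. Thus the number of categories is no obstacle statistically, while the evidence places a computational barrier at $K=e^{k/e\pm O(\log k)}$.

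## 1. Introduction

People form ties for several unrelated reasons, and an observed network rarely records which reason produced which tie. Abraham, Chechik, Kempe and Slivkins [1] turned this into an inference problem. Each social category is a metric, each metric generates a small-world graph, and the task is to recover the metrics from the union of the graphs. They solved it for polylogarithmic degrees and left open the case of several categories at constant degree. They also observed that it is not clear in advance whether the difficulty is one of information or of computation.

At constant degree, the graph looks locally like a tree, and only a $1/K$ fraction of a node's ties belongs to any given category. In this regime the two difficulties come apart. We locate the first exactly, and we locate the second, for low-degree polynomials, up to a polynomial factor in an exponentially large threshold.

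### 1.1 An overview of the model

Each of $n$ nodes has an independent uniform position in each of $K$ copies of a $d$-dimensional torus of volume $n$. Within a category, two nodes at distance $r$ are linked with probability proportional to $r^{-d}$, normalized to give average degree $k$. This law is flattened inside a ball of volume $m$, where $1\le m\le n^{o(1)}$. The algorithm sees only the union of the $K$ graphs.

A constant fraction of nodes is isolated, so a guarantee needs two parameters. An algorithm has *resolution* $\alpha$ and *coverage* $\varphi$ if, in every category, it selects $\varphi n$ nodes and estimates their distances with distortion $1+o(1)$ and additive error $n^{\alpha/d}$, apart from $o(n)$ misplaced nodes.

### 1.2 Algorithms and results

Let $\theta(c)$ be the survival probability of a Poisson$(c)$ branching process, and let
$$\theta_2(c)=\Pr[\mathrm{Poisson}(c\,\theta(c))\ge2].$$
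This is the limiting fraction of nodes in the 2-core of $G(n,c/n)$. It is continuous, positive exactly when $c>1$, and tends to 1 as $c$ grows.

**Theorem 1.1 (informal).** *Let $d,k,K$ and $\alpha\in(0,1)$ be constants.*

1. *The supremum of the coverages achievable at resolution $\alpha$ is $\theta_2(k\alpha)$, for every $K$.*
2. *If $K<e^{k/e}/k$ and $\alpha>e/k$, every smaller coverage is achievable in polynomial time.*
3. *If $K>4ke^{k/e}$ and $m$ is at least a suitable power of $\ln n$, then polynomials of degree up to a small power of $m$ have vanishing correlation with the event that two given nodes are close.*

By the first part, reconstruction is possible exactly when $k>1$, and the optimal resolution exponent is $1/k$. Additional categories cost nothing. By the second part, thirty ties per category suffice, for large $n$, to separate two thousand categories in polynomial time.

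The constant $e$ has a simple origin. Inside a ball of $n^\gamma$ nodes, a category has degree $k\gamma$, so it connects typical nodes of the ball in about $\gamma\ln n/\ln(k\gamma)$ hops. This is smallest at $\gamma=e/k$, where it equals $(e/k)\ln n$. Accidental paths in the union need about $\ln n/\ln(Kk)$ hops. The genuine paths are the shorter ones exactly when $Kk<e^{k/e}$.

### 1.3 Discussion of the model

Our results do not subsume those of [1]. At polylogarithmic degree, that paper needs only a deterministic disjointness condition on the categories, places every node, and runs in near-linear time. We use independent random placement, and the exponent of our running time depends on the constants.

The first two parts of Theorem 1.1 hold for every $m$, including $m=1$. The third does not cover $m=1$. Like all low-degree lower bounds, it is evidence of hardness and does not rule out every efficient algorithm.

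## 2. Related work

**Latent space reconstruction.** The generative model is due to Kleinberg [8], and combining several social dimensions goes back to Watts, Dodds and Newman [12]. At constant degree, [1] treats one category and assumes a richly connected set of deterministic local edges. We borrow two ideas from it: certifying proximity by disjoint paths, and measuring distance by counting edges between two balls. Our paths have logarithmic length, where theirs have constant length. Fraigniaud, Lebhar and Lotker [5] identify long-range links in an augmented graph. Reconstruction of a single geometry from denser graphs is studied in [6, 7].

**Block models with many communities.** Chin, Mossel, Sohn and Wein [4] showed that counting walks beats the Kesten–Stigum bound when there are more than $\sqrt n$ communities. Up to logarithmic factors, their condition for blocks of size $n^\gamma$ is that the inner degree exceed the total degree raised to the power $\gamma$. Our threshold is what this comparison suggests after optimizing over $\gamma$. They also locate the information threshold within a constant factor. Their upper bound, following [2], shows that every good-looking solution resembles the truth, and Section 5 follows the same plan.

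**Low-degree lower bounds.** The framework for estimation is due to Schramm and Wein [10]. We use the dual-certificate method of Sohn and Wein [11]. Carpentier, Giraud and Verzelen [3] prove lower bounds for many communities, and Mao, Wein and Zhang [9] do so for a planted dense cycle. The bounds of [3] lose a polylogarithmic factor in signal strength, which would erase a constant-degree threshold. Our certificate must also use the other geometric layers as its only source of noise.

## 3. Definitions and preliminaries

### 3.1 The model

Let $\mathbb T$ be the $d$-dimensional torus of volume $n$, with Euclidean distance $\|\cdot\|$. Let $\omega$ be the volume of the unit ball, and put $\mathrm{vol}(z)=\omega\|z\|^d$. We write $r_\gamma$ for the radius of a ball of volume $n^\gamma$.

Node $v\in V=[n]$ has independent uniform positions $x^1_v,\dots,x^K_v\in\mathbb T$, and $\mathcal D_i(u,v)=\|x^i_u-x^i_v\|$. Given the positions, the *layer* $G_i$ contains each pair $uv$ independently with probability $p(x^i_u-x^i_v)$, where
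$$p(z)=\frac{k}{\ln n\cdot\max(\mathrm{vol}(z),m)},\qquad 1\le m\le n^{o(1)}.$$
The integral of $p$ over the ball of radius $r_\gamma$ is $k\gamma+o(1)$. Its integral over $\mathbb T$ is $\bar k=k+o(1)$. We put $\bar p=\bar k/n$ and $\Lambda=Kk$.

A *coloring* of a subgraph assigns each edge to a layer containing it. For a graph $F$, let $\beta(F)$ be its cyclomatic number: edges minus nodes plus components.

### 3.2 Input and output

The input is $G=\bigcup_iG_i$ and the parameters. The output is $K$ sets $U_i\subseteq V$ with distance estimates $\mathcal D_i'$. It has *resolution $\alpha$ and coverage $\varphi$* if, after renumbering the categories, $|U_i|\ge\varphi n$ for all $i$, and there is a set $X$ of $o(n)$ nodes such that
$$|\mathcal D_i'(u,v)-\mathcal D_i(u,v)|\le o(1)\cdot\mathcal D_i(u,v)+n^{\alpha/d}\qquad\text{for all }u,v\in U_i\setminus X.$$

To keep the stages of our algorithms independent, we fix three disjoint classes $W,W_1,W_2$ of $n/\ln\ln n$ nodes each. The remaining nodes form the class $V_0$.

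### 3.3 Probability

"With high probability" (w.h.p.) means with probability $1-o(1)$. We ignore rounding when we tile $\mathbb T$ with cubes. When the category is clear, we identify a region with the set of nodes in it.

**Lemma 3.1.** *For each fixed $\delta>0$, the following hold w.h.p.*

(a) *Every ball or cube of volume between $n^\delta$ and $n^{1-\delta}$ contains $1+o(1)$ times its expected number of nodes from each class. Also, $\sum_up(y-x^i_u)=k+o(1)$ uniformly in $y$ and $i$.*

(b) *All degrees are at most $\ln n$. For all $h$, every node has at most $(\Lambda+1)^h\ln^2n$ nodes within $h$ hops.*

(c) *Let $B,B'$ be balls of volume at most $M\ge n^\delta$ in categories $i,i'$. At most $n^{o(1)}(1+M^2/n)$ edges join them, not counting edges of $G_i$ when $i=i'$. If $i\ne i'$, the same bound holds for the number of nodes they share.*

*Proof.* We take union bounds over a polynomially fine net of centers and radii.

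Part (a) follows from the Chernoff and Bennett inequalities. The last sum has terms at most $k/\ln n$ and variance $O(\ln^{-2}n)$.

For (b), condition on the positions. The degree bound is a Chernoff bound. Each number of new neighbors in a breadth-first search has moment generating function at most that of Poisson$(\Lambda+\frac12)$. By induction, the size of generation $h$, divided by $(\Lambda+1)^h$, has a bounded exponential moment.

For (c) with $i=i'$, split the other layers into $O(\ln n)$ matchings. The edges of a matching join $B$ to $B'$ independently with probability $O(M^2/n^2)$. For $i\ne i'$, consider a layer $G_j$; by symmetry, assume $j\neq i'$. The nodes of $B$ and their $G_j$-neighbors number $O(M\ln n)$ and are independent of the positions in category $i'$. Chernoff bounds finish both cases. ∎

We call positions satisfying (a) *regular*.

**Lemma 3.2.** *Condition on all positions of $u$ and $v$, and let $\ell=O(\ln n)$. The expected number of colored $u$–$v$ paths with $\ell$ edges and at least two colors is at most $n^{o(1)}\Lambda^\ell/n$. The expected number of color $i$ is at most*
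$$n^{o(1)}\max_M\ \frac{(k\ln M/\ln n+o(1))^\ell}{M},$$
*where $M$ ranges from $\max(1,\mathrm{vol}(x^i_u-x^i_v)/\ell^d)$ to $O(n)$. For tuples of distinct, internally disjoint paths, the bounds multiply.*

*Proof.* If two colors occur, no single color connects $u$ to $v$. Integrating out the inner nodes then gives $\bar p$ per edge, and there are at most $K^\ell n^{\ell-1}$ choices.

For one color, fix which edge is longest and, up to a factor 2, the volume $M$ of its displacement. Bound the probability of that edge by $O(1/M)$. Integrate the other displacements over volumes at most $2M$.

Disjoint paths involve independent variables, which gives the last claim. ∎

Integrating over the endpoint gives a useful consequence. Let $B$ be a ball in category $i$ whose center $y$ is at least twice its radius from $x_v^i$. Given the positions of $v$, the expected number of paths of at most $h=O(\ln n)$ hops from $v$ into $B$ is at most
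$$n^{o(1)}(\Lambda+1)^h\,\frac{\text{volume of }B}{\mathrm{vol}(x^i_v-y)}.\tag{1}$$
These bounds also multiply for paths that share only $v$.

**Lemma 3.3.** *Let $\gamma<1$ and $1<c<k\gamma$. Let $\eta>0$ be small enough, and put $h=\lceil\eta\ln n/\ln c\rceil$. Fix regular positions and a cube $Q$ of volume $n^\gamma$ in category $i$. For every $v\in V_0\cap Q$ outside a boundary strip of relative volume $o(1)$, the graph $G_i[V_0\cap Q]$ contains:*

- *with probability at least $\theta(c)-o(1)$, a tree rooted at $v$ of depth at most $h$ with $n^\eta$ nodes;*
- *with probability at least $\theta_2(c)-o(1)$, two such trees sharing only $v$.*

*Proof.* Choose $\delta,c_1$ with $c<c_1<k(\gamma-2\delta)$. Explore from $v$ along edges with lengths between $r_\delta$ and $r_{\gamma-\delta}$. In $h$ steps, this moves a distance $o(r_\gamma)$.

While fewer than $n^\delta$ nodes have been used, each node has more than $c_1$ new neighbors in expectation. Their number is within total variation $O(n^{-\delta})$ of a Poisson variable. After thinning, the exploration therefore couples w.h.p. with the first $h$ generations of a Poisson$(c_1)$ tree, which for small $\eta$ have at most $n^{\delta/2}$ nodes. A surviving child of the root w.h.p. has at least $c^h$ descendants at depth $h$. ∎

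We call $v\in V_0\cap Q$ *fertile* if the first kind of tree exists.

Finally, in a cube of volume $N=n^\gamma$, every pair is a $G_i$-edge with probability $\Omega(1/(N\ln n))$. Take disjoint node sets $A,A'$ in the cube, and $Nn^{-o(1)}$ further nodes of the cube whose edges are unexposed. We call the latter *connectors*. Then
$$\Pr[\text{no connector is adjacent to both }A\text{ and }A']\le\exp\!\big(-|A||A'|\,n^{-o(1)}/N\big).\tag{2}$$

## 4. The main algorithm

**Theorem 4.1.** *Suppose that $K<e^{k/e}/k$, $\ e/k<\alpha<1$ and $0<\varphi<\theta_2(k\alpha)$. There is a polynomial-time algorithm that w.h.p. achieves resolution $\alpha$ and coverage $\varphi$.*

### 4.1 Overview and intuition

The algorithm first finds *probes*: large subsets of $W$, each lying in a small ball of one category. It measures distances between nearby probes by counting the edges inside $W$. It then computes shortest paths among probes and attaches the remaining nodes to them. Only the first stage needs the bound on $K$. We present the later stages first, in a form that Section 5 reuses.

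Fix a scale $s\in(0,1)$, and put $r=r_s$ and $R=r\ln n$. The sets we handle have a *color* and a *center*, both unknown to the algorithm. For two such sets, let $\rho$ be the distance between their centers, truncated at $R$; if the colors differ, let $\rho=R$. An estimate is *accurate* if it equals $(1+o(1))\rho+O(r)$.

### 4.2 Measuring distances

Fix a size $z$. For $C,C'\subseteq W$, let $M(C,C')$ be the number of adjacent pairs in $C\times C'$. Define
$$\mu=\frac{kz^2}{\omega R^d\ln n},\qquad \mathrm{est}(C,C')=R\cdot\min\Big(1,\big(\mu/M(C,C')\big)^{1/d}\Big).$$

**Lemma 4.2.** *Consider polynomially many subsets of $W$ of size $(1+o(1))z$, chosen without looking at the edges inside $W$. Suppose each lies within $r_\sigma$ of its center in the category of its color, where $\sigma<s$ and $\mu\ge n^{\Omega(1)}(1+n^{2\sigma-1})$.*

*Then w.h.p. all estimates are accurate, even if each count is raised by up to $2\mu/\ln n$. Sets of one color with centers within $2r$ have estimate at most $3r$.*

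*Proof.* By Lemma 3.1(c), all but $o(\mu)$ of the counted edges come from the layer of the common color, if there is one. If the centers are at distance $t\ge r$, that layer contributes $(1+o(1))\mu(R/t)^d$ in expectation. If $t<r$, it contributes at least $(1-o(1))\mu(R/r)^d$. By Chernoff bounds, every count is within $o(\text{mean}+\mu)$ of its mean. ∎

### 4.3 From probes to metrics

A *probe system* at scale $s$ with slack $\varepsilon$ is a family of subsets of $W$ with pairwise estimates. The sets, colors and centers may not depend on the edges at $W_2$. For some exceptional set $X$, we require:

- **(P1)** The members of a probe outside $X$ are within $O(r)$ of its center, in the category of its color.
- **(P2)** All estimates are accurate.
- **(P3)** For every $i$ and $y\in\mathbb T$, at least $n^{s-\varepsilon}$ nodes within $O(r)$ of $y$ in category $i$ belong to color-$i$ probes centered within $O(r)$ of $y$.

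**Lemma 4.3.** *Let $\alpha_0<\alpha<1$ and $0<\varphi<\theta_2(k\alpha_0)$. There is a constant $A$ such that the following holds for all small $\varepsilon$. A probe system at a scale $s<\alpha_0$, with slack $\varepsilon$ and $|X|\le n^{1-A\varepsilon}$, w.h.p. yields resolution $\alpha$ and coverage $\varphi$. The time needed is polynomial in $n$ and the number of probes.*

*Proof.* Link two probes if their estimate is below $R/2$. Give the link the length $\mathrm{est}+r\sqrt{\ln n}$, and let $\mathcal D''$ be the shortest-path metric.

Linked probes have the same color, and a link's length is at least $1-o(1)$ times the distance between the centers. Conversely, take two probes of one color with centers at distance $t$. Place waypoints at spacing $R/3$ between the centers, and use (P3) to choose a probe near each. This shows that the components of the link graph are the $K$ colors, and that
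$$(1-o(1))\,t\le\mathcal D''\le(1+o(1))\,t+R.$$

Choose $1<c<k\alpha_0$ with $\theta_2(c)>\varphi$. Let $\eta=3\varepsilon$, and take $h$ from Lemma 3.3. *Attach* $v\in V_0$ to a probe $P$ if $v$ has two paths of at most $h+2$ hops, sharing only $v$, that end in $P$ and in a probe $P'$ with $\mathcal D''(P,P')\le r_{\alpha_0}\ln n$. Let $U_i$ consist of the nodes attached to a probe in component $i$. Choose one such probe for each node, and let $\mathcal D'_i$ be the $\mathcal D''$-distance between the chosen probes. The expected number of paths to be enumerated is polynomial.

*Accuracy.* For large $A$, Lemma 3.1(b) shows that only $o(n)$ nodes are within $h+2$ hops of $X$. Let $\alpha_1=(\alpha_0+\alpha)/2$. Consider nodes $v$ having two such paths to nodes $u,u'$ with
$$\mathcal D_i(u,u')\le2r_{\alpha_0}\ln n\qquad\text{and}\qquad\mathcal D_i(v,u)>r_{\alpha_1}.$$
Sum over the first path and apply (1) to the second. The expected number of these nodes is at most $n^{1+\alpha_0-\alpha_1+o(1)}(\Lambda+1)^{2h}$, which is $o(n)$ for small $\varepsilon$. Every other attached node is within $O(r_{\alpha_1})$ of the center of its probe. This gives resolution $\alpha$.

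*Coverage.* Tile category $i$ with cubes of volume $n^{\alpha_0}$. Given the positions, the graphs inside different cubes are independent. So w.h.p. at least $(\theta_2(c)-o(1))n$ nodes have the two trees of Lemma 3.3.

By (P3), each cube contains $n^{\alpha_0-\varepsilon-o(1)}$ members of nearby color-$i$ probes. Split these members into two halves, and likewise the nodes of $W_2$ in the cube. By (2), w.h.p. each tree is joined to its own half of the members through its own half of the connectors. Hence all nodes with two trees are attached. ∎

### 4.4 Finding probes with disjoint paths

Let $\gamma=e/k$, and let $\varepsilon>0$ be small. The function $\sigma\mapsto\gamma\ln(k\sigma)-\sigma$ is strictly concave, with maximum $0$ at $\sigma=\gamma$. Also $\gamma\ln\Lambda<1$ by assumption. So we can fix $t>\gamma$ with
$$t\ln\Lambda<1\qquad\text{and}\qquad t\ln(k\sigma)<\sigma\quad\text{for all }\sigma\in[\gamma+\varepsilon/2,\,1].$$

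Put $\ell=t\ln n$. Call a colored $u$–$v$ path of at most $\ell$ hops *misleading* if it has two or more colors, or if it has the single color $i$ and $\mathcal D_i(u,v)>r_{\gamma+\varepsilon}$. By Lemma 3.2, the expected number of misleading $u$–$v$ paths is at most $n^{-\lambda}$, for a constant $\lambda>0$. Put $J=\lceil3/\lambda\rceil$. Then w.h.p. no pair of nodes has $J$ internally disjoint misleading paths. Let $j=KJ$ and $z=n^{\gamma-\varepsilon}$.

> **The probe algorithm.** For each $u\in V_0\cup W_1$ and each set $I$ of $j$ neighbors of $u$:
>
> 1. Let $C(u,I)$ be the set of $v\in W$ joined to $u$ by $j$ internally disjoint paths of at most $\ell$ hops. The paths must start with the edges from $u$ to $I$ and have all inner nodes in $V_0\cup W_1$.
> 2. If $|C(u,I)|\ge z$, output $z$ of its nodes as a probe.

The expected number of paths of at most $\ell$ hops is polynomial and $j$ is a constant, so exhaustive search takes polynomial time w.h.p.

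Some layer $G_i$ contains $J$ of the edges from $u$ to $I$. Color these edges $i$. For each $v\in C(u,I)$, one of the corresponding $J$ paths is not misleading. Hence the probe lies within $r_{\gamma+\varepsilon}$ of $x^i_u$ in category $i$. By Lemma 3.1(c), this can hold for only one $i$. We give the probe color $i$ and center $x_u^i$.

**Lemma 4.4.** *Fix regular positions and a cube $Q$ of volume $N=n^\gamma$ in category $i$. With probability $\Omega(1)$, the edges of $G_i[Q]$ alone give rise to a probe.*

*Proof.* Choose $c<e=k\gamma$ with $\gamma/\ln c<t$. Take $\eta$ small and $h$ as in Lemma 3.3. In this proof, a *neighborhood* is an $h$-hop neighborhood in $G_i[V_0\cap Q]$.

With probability $\Omega(1)$, there are $\Omega(N)$ fertile nodes, and each node has at most $n^{a\eta}$ nodes within $2h$ hops. Here $a\ge1$ depends only on $c$ and $\Lambda$. Condition on such a graph, and divide $W_1\cap Q$ into a large constant number of equal groups.

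We choose fertile *roots*, pairwise more than $2h$ hops apart, so their neighborhoods are disjoint. We will choose fewer than $Nn^{-2a\eta}$ roots. Thus $\Omega(N)$ fertile nodes always remain eligible.

A node of the first group is adjacent to $j$ eligible roots with probability $n^{-o(1)}$. So w.h.p. some such node $u$ exists. Let $I$ be these roots. From each of them we grow a tree, one generation of roots at a time.

Suppose the current generation of a tree has $T$ roots. Their neighborhoods contain at least $Tn^\eta$ nodes, so $Tn^{\eta-o(1)}$ connectors in a fresh group are adjacent to them. Examine the eligible nodes one by one, and make a root of each that is adjacent to one of these connectors. By Chernoff bounds, this gives $Tn^{\eta-o(1)}$ new roots, unless we stop first. We stop when a generation has $Nn^{-3a\eta}$ roots.

Each tree has at most $\gamma/\eta+1$ generations, and the $j$ trees are disjoint. Each $v\in W\cap Q$ is adjacent to the last neighborhoods of all $j$ trees with probability at least $n^{-3ja\eta-o(1)}$, independently of the others. For small $\eta$, w.h.p. at least $z$ nodes are. The resulting paths have at most
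$$(\gamma/\eta+1)(h+2)=(\gamma+\eta)\frac{\ln n}{\ln c}+O(1)\le\ell$$
hops. ∎

*Proof of Theorem 4.1.* Choose $\alpha_0\in(e/k,\alpha)$ with $\theta_2(k\alpha_0)>\varphi$, and let $s=\gamma+2\varepsilon$. Property (P1) holds with $X=\emptyset$. Since $\mu=n^{\gamma-4\varepsilon-o(1)}$, Lemma 4.2 with $\sigma=\gamma+\varepsilon$ gives (P2) for small $\varepsilon$. A ball of radius $r$ contains $\Omega(n^{2\varepsilon})$ disjoint cubes of volume $n^\gamma$, so Lemma 4.4 gives (P3) with slack $3\varepsilon$. Now apply Lemma 4.3. ∎

## 5. Arbitrarily many categories

**Theorem 5.1.** *Let $K\ge1$, $k>0$ and $0<\alpha<1$ be constants.*

(a) *If $0<\varphi<\theta_2(k\alpha)$, some algorithm, with no bound on running time, w.h.p. achieves resolution $\alpha$ and coverage $\varphi$.*

(b) *If $\varphi>\theta_2(k\alpha)$, every algorithm does so with probability $o(1)$.*

For large $K$, short paths no longer certify anything. We use cycles in their place: a small subgraph can have many independent cycles only if nearly all of them are short and of one color. This forces every plausible explanation of the graph to agree with the truth on most of the nodes of certain large sets.

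For part (a), choose $1/k<\gamma<\alpha_0<\alpha$ with $\theta_2(k\alpha_0)>\varphi$, and choose $1<c<k\gamma$. Take $\eta$ small, $h$ as in Lemma 3.3, and then $\varepsilon$ much smaller than $\eta$. Put
$$N=n^\gamma,\qquad z=n^{\gamma-5\varepsilon},\qquad b=\lceil3/\eta\rceil,\qquad g=2\eta+\frac{10\eta\ln(\Lambda+1)}{\ln c}.$$
Fix a tiling of $\mathbb T$ by cubes of volume $N$, called *cells*. Let $G^\circ$ be $G$ without the nodes of $W_2$ and without the edges inside $W$.

### 5.1 Plausible explanations

An *explanation* assigns $K$ positions to each node of $G^\circ$ and a color to each edge. An edge is *$\sigma$-short* if its length in the category of its color is at most $r_\sigma$. For a subgraph $F$, let $F_{i,\sigma}$ consist of its $\sigma$-short edges of color $i$. An explanation is *plausible* if it satisfies the following, where $C$ is a large constant.

- **(E1)** For $\sigma\in\{\gamma,\gamma-2\varepsilon\}$, every connected subgraph $F$ with $\nu\le2n^\sigma$ nodes has
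$$\beta(F)-\sum_i\beta(F_{i,\sigma+\varepsilon})\le C(\nu/\ln n+1).$$
- **(E2)** In any category, suppose a node $v$ has $b$ paths of at most $10h$ hops, sharing only $v$, into a ball of volume $n^{\gamma+\eta}$. Then $v$ is within $r_{\gamma+g}$ of the ball's center.
- **(E3)** In every category, each cell contains at most $2N$ nodes.

**Lemma 5.2.** *W.h.p., the true positions, with any coloring, form a plausible explanation.*

*Proof.* Regularity gives (E3). For (E2), apply (1) to $n$ nodes and a net of $O(n)$ centers. The expected number of violations is at most $n^{2-b\eta+o(1)}=o(1)$.

Suppose (E1) fails. In each color, keep only a spanning forest of the short edges. After further deletions, we obtain a connected graph with $\nu$ nodes and $\nu-1+j$ edges, where $j=\lceil C(\nu/\ln n+1)\rceil$, whose short edges form a forest in each color.

Extend these forests to spanning forests of the color classes. Together they have at least $\nu-1$ edges, each contributing a factor $\bar p$ to the probability. Every other edge is long and contributes at most $n^{-\sigma-\varepsilon}$. So the expected number of such graphs is at most
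$$\binom n\nu\nu^{\nu-2}\binom{\nu^2}{j}(2K)^{\nu+j}\,\bar p^{\,\nu-1}n^{-(\sigma+\varepsilon)j}\le n\,O(1)^\nu\,n^{-\varepsilon j/2}.$$
For large $C$ this is at most $n^{-2}$, and we sum over $\nu$. ∎

### 5.2 All plausible explanations agree

Fix regular true positions and a cell $Q$ in category $i$. In this subsection, we work in the graph $G_i[Q]\cap G^\circ$.

Choose a maximal set of fertile nodes that are pairwise more than $2h$ hops apart in $G_i[V_0\cap Q]$. Assign each node within $2h$ hops of this set to a nearest member, breaking ties by a fixed order. This gives disjoint *blobs* that cover the fertile nodes. Each has at least $n^\eta$ nodes and a spanning tree of depth at most $2h$.

Let $Z$ be the set of $v\in W\cap Q$ with two properties:

- $v$ has $b$ edges longer than $r_{\gamma-\varepsilon}$ to fertile nodes. We fix $b$ of them and call them *root edges*.
- No edge at $v$ longer than $r_{\gamma-\varepsilon}$ lies on a cycle of at most $20h$ edges.

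Call $Q$ *productive* if $|Z|=\Omega(N/\ln\ln n)$, and any two disjoint unions of blobs, each with at least $Nn^{-\eta/3}$ nodes, have a common neighbor in $W_1\cap Q$.

Cells are productive independently, with probability $\Omega(1)$. Indeed, a node $v$ away from the boundary has $b$ edges to $V_0$ with lengths in $(r_{\gamma-\varepsilon},r_{\gamma-\varepsilon/2}]$ with probability $\Omega(1)$. By Harris's inequality, their endpoints are all fertile with probability $\Omega(1)$. The cycle condition fails with probability $O((\Lambda+1)^{20h}n^{\varepsilon-\gamma})=o(1)$. Thus $\mathbb E|Z|=\Omega(|W\cap Q|)$. The condition on blobs holds w.h.p. by (2), since there are at most $\exp(O(Nn^{-\eta}))$ pairs of unions.

**Lemma 5.3.** *Assume the events of Lemmas 3.1 and 5.2, and let $Q$ be productive. In every plausible explanation, some category has:*

(i) *a cell containing $n^{\gamma-4\varepsilon-o(1)}$ nodes of $Z$;*

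(ii) *a ball of radius $r_{\gamma+g}$ containing all but $Nn^{-\eta/4}$ nodes of $Z$.*

*Proof.* Let $F$ consist of the blob trees and the root edges. It has $O(N)$ edges and $O(Nn^{-\eta})$ components, and $\beta(F)\ge|Z|$.

Apply (E1) for the given explanation, with $\sigma=\gamma$, to each component. Discarding the edges that are not $(\gamma+\varepsilon)$-short and separating the colors lowers the total cyclomatic number by $O(N/\ln n)$. Next, in each category of the explanation, take a randomly shifted tiling by cubes of volume $n^{\gamma+2\varepsilon}$. Some shift cuts only $O(Nn^{-\varepsilon/d})$ of the remaining edges; discard those too.

We are left with edge-disjoint connected *pieces*, each inside one cube of one category of the explanation. They have $O(N)$ nodes in total, and $\sum_P\beta(P)\ge|Z|/2$.

Now apply (E1) for the *truth*, with $\sigma=\gamma-2\varepsilon$, to a piece with $\nu\le n^{\gamma-2\varepsilon}$ nodes, coloring all its edges $i$. Its $(\gamma-\varepsilon)$-short edges lie in the blob forest, so $\beta(P)\le C(\nu/\ln n+1)$. If $\beta(P)>0$, the piece has a cycle through a root edge, so $\nu>20h$. In either case $\beta(P)=O(\nu/\ln n)$. These small pieces therefore contribute $O(N/\ln n)=o(|Z|)$ in total.

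There are $O(n^{2\varepsilon})$ larger pieces. One of them has $\beta(P)\ge n^{\gamma-2\varepsilon-o(1)}$, and so contains that many root edges. Its cube thus holds $n^{\gamma-2\varepsilon-o(1)}$ nodes of $Z$, and a set $A$ of $n^{\gamma-2\varepsilon-o(1)}$ fertile nodes. The cube meets $O(n^{2\varepsilon})$ cells, which proves (i).

Since $Q$ is productive, all but $Nn^{-\eta/3}$ blob nodes are within $8h+2$ hops of $A$, along paths that avoid $W$. Degrees are at most $\ln n$. So all but $Nn^{-\eta/4}$ nodes of $Z$ have $b$ paths of at most $10h$ hops to $A$, one through each root edge. By the cycle condition, these paths share only their first node. Now (E2) gives (ii). ∎

### 5.3 Building probes despite errors

Call a set of $z$ nodes of $W$ *coherent* if every plausible explanation puts all but $Nn^{-\eta/4}$ of them in one ball of radius $r_{\gamma+g}$ in one category. This property depends only on $G^\circ$.

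The algorithm fixes one plausible explanation. In each cell of each of its categories, it chooses a maximal family of disjoint coherent sets, called *clusters*. A cell holds at most $2n^{5\varepsilon}$ clusters, and a node belongs to at most $K$.

The truth is plausible, so it gives each cluster a color and a center. We call the members outside the corresponding ball *strays*. Let $s=\gamma+2g$, which is below $\alpha_0$ for small $\eta$, and let $J=n^{2g-\varepsilon}$.

*Clusters are plentiful.* Let $Q$ be a productive cell of true category $i$. By Lemma 5.3(ii), every $z$-subset of its set $Z$ is coherent. By Lemma 5.3(i) and maximality, the clusters of one cell of the fixed explanation cover $n^{\gamma-4\varepsilon-o(1)}$ nodes of $Z$.

Only $o(z)$ of these nodes are strays of those clusters. By Lemma 3.1(c), only $o(z)$ are non-stray members of those clusters with a color other than $i$. So at least $z$ nodes of $Q$ are non-stray members of color-$i$ clusters. W.h.p., every ball of radius $r/2$ contains $\Omega(n^{2g})$ productive cells. Hence every point has $J$ color-$i$ clusters centered within $r$ of it.

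*Few estimates are wrong.* Here $\mu=n^{\gamma-2g-10\varepsilon-o(1)}$. Lemma 4.2, with $\sigma=\gamma+g$, applies to the clusters with their strays removed.

Say that $C$ *taints* $C'$ if more than $\mu/\ln n$ adjacent pairs consist of a stray of $C$ and a member of $C'$. A cluster taints at most
$$KNn^{-\eta/4}\ln^2n/\mu\le Jn^{-\eta/5}$$
clusters. A pair of clusters is *clean* if neither taints the other. Clean pairs have accurate estimates, and strays can only lower an estimate.

*The probes.* A probe is a family of $J$ clusters whose pairwise estimates are all at most $3r$. Its members are the nodes of these clusters. The estimate between two probes is the median of the $J^2$ estimates between their clusters.

Within a probe, some cluster forms clean pairs with all but $o(J)$ of the others. Give the probe the color and center of that cluster, and call its clean partners *central*. Central clusters have this color and are centered within $O(r)$ of this center. For any two probes, all but $o(J^2)$ pairs of their clusters are clean and central. This proves (P2).

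Let $X$ consist of all strays, together with all nodes of clusters that lie in at least $J/2$ unclean pairs. There are at most $Kn/z$ clusters, so $|X|\le n^{1-\eta/6}$. Any other cluster in a probe forms a clean pair with some central cluster. This proves (P1).

Finally, $J$ color-$i$ clusters centered within $r$ of a point form a probe with at least $Jz/(2K)$ distinct non-stray members. This proves (P3) with slack $7\varepsilon$. As $\varepsilon$ is much smaller than $\eta$, Lemma 4.3 applies and proves Theorem 5.1(a). ∎

### 5.4 The converse

We show that a node outside the 2-core can be moved far without changing the graph or its law.

Treat the layers other than $G_1$ as random coins of the algorithm. Fix one of its $K$ outputs $(U,\mathcal D')$. Let $\mathcal A$ be the event that this output meets the guarantee for category 1, with exceptional set $X$. It suffices to show that $\Pr[\mathcal A]\to0$.

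Choose $\alpha'\in(\alpha,1)$ with $\theta_2(k\alpha')<\varphi$. Let $\Gamma$ be the graph $G_1$ with each edge marked *short* or *long*, according to whether its length is at most $r_{\alpha'}$.

Given a constant $S$, call $v$ *loose* if it lies in a set $T$ of at most $S$ nodes such that:

- $T$ is connected by short edges;
- at most one short edge leaves $T$, and it does so at $v$;
- the nodes of $T$ and their neighbors have degree at most $S$.

We choose $T$ as a function of $\Gamma$ and $v$.

The short-edge neighborhoods of two given nodes converge to independent Poisson$(k\alpha')$ trees, because a given node lies on a cycle of bounded length with probability $O(1/\ln n)$. The root of such a tree has at most one surviving child with probability $1-\theta_2(k\alpha')$. So for large $S$ there is $\delta>0$ such that w.h.p. $(1-\varphi+\delta)n$ nodes are loose. By a first-moment bound, only $o(n)$ of their sets $T$ touch a long edge of length below $r_{\alpha'}\ln n$.

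*The move.* Pick $v$ uniformly at random. If it is loose, propose a translation of $T$ as follows.

- If no short edge leaves $T$, use a uniform vector of length at most $r_{\alpha'}$.
- If the short edge $vu$ leaves $T$, redraw $x_v-x_u$ with density proportional to $p$ on the ball of radius $r_{\alpha'}$.

Accept by the Metropolis–Hastings rule for the law of $x$ given $\Gamma$, and call the result $\tilde x$. Then $(\Gamma,\tilde x,v)$ has the same law as $(\Gamma,x,v)$.

The proposal is accepted w.h.p. The factor for the short edge cancels with the proposal density. The factors for long edges change by $1+o(1)$. By Lemma 3.1(a), the non-edges at each node of $T$ contribute $e^{-k}+o(1)$ wherever it is placed. Moreover, the proposal moves $v$ by more than $r_\alpha\ln n$ with probability at least $1-\alpha/\alpha'-o(1)$.

*The move is detected.* Fix $\zeta>0$, and tile $\mathbb T$ with cubes of volume $n^\alpha$. Call a node of $U$ *supported* if its cube contains at least $\zeta n^\alpha$ nodes of $U$ within $\mathcal D'$-distance $(2\sqrt d+1)n^{\alpha/d}$ of it. On $\mathcal A$, at most $2\zeta n$ nodes of $U$ are unsupported, under $x$ and also under $\tilde x$.

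If $v\in U\setminus X$ moves by more than $r_\alpha\ln n$, it becomes unsupported, unless its new cube contains $\zeta n^\alpha-S$ nodes of $X$. Only an $o(1)$ fraction of cubes are of that kind. The proposed position is $x_u$ plus an independent vector with one of two fixed laws, where each $u$ serves at most $S+1$ choices of $v$. By regularity, it lies in such a cube with probability $o(1)$.

Consider the event that $v$ is an unsupported node of $U$ and there are at most $2\zeta n$ such nodes. Under $x$, its probability is at most $2\zeta$. Under $\tilde x$, it is at least $\delta(1-\alpha/\alpha')\Pr[\mathcal A]-o(1)$. The two probabilities are equal and $\zeta$ is arbitrary, so $\Pr[\mathcal A]\to0$. This proves Theorem 5.1(b). ∎

## 6. A lower bound for low-degree polynomials

For $\alpha\in(0,1)$, let $\psi=\mathbf 1\{\mathcal D_1(1,2)\le r_\alpha\}-n^{\alpha-1}$ be the centered indicator that nodes 1 and 2 are close.

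**Theorem 6.1.** *Let $K>4ke^{k/e}$. There are constants $c_0,C_0>0$ such that the following holds when $(\ln n)^{C_0}\le m\le n^{o(1)}$. Every polynomial $f$ of degree at most $L=m^{c_0}$ in the adjacency matrix of $G$ satisfies*
$$\mathbb E[f\psi]^2\le O(n^{-\alpha})\,\mathbb E[f^2]\,\mathbb E[\psi^2].$$

*Remark.* In contrast, positive coverage at any resolution below $\alpha$ gives constant correlation with $\psi$. Relabel the nodes at random and pick a random output. Among its pairs with estimate at most $r_\alpha/2$, keep a largest set with at most $2n^\alpha$ pairs per node. This set has $\Omega(n^{1+\alpha})$ pairs, of which $o(n^{1+\alpha})$ touch $X$. Let $f$ indicate whether $\{1,2\}$ is kept.

We build a random variable of small norm that imitates $\psi$ on all low-degree polynomials. It imitates subgraphs with many cycles per edge by using their own layer. These are cheap because they are rare. It imitates all other edges by using the longest edges of all $K$ layers, which are cheap because $K$ is large.

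### 6.1 The certificate

For a pair $a$, let $Y_a$ be its indicator in $G$, and let $p^i_a$ be its probability in layer $i$. Put
$$P_a=1-\prod_i(1-p_a^i),\qquad \bar P=\mathbb EP_a,\qquad w_a=P_a-\bar P.$$
For an edge set $F$, write $w^F=\prod_{a\in F}w_a$, and similarly for other edge weights.

Suppose functions $A_H$ of the positions satisfy
$$\sum_{H\subseteq F}\mathbb E[A_Hw^{F\setminus H}]=\mathbb E[\psi w^F]\qquad\text{for all }|F|\le L.\tag{3}$$
Put
$$u=\sum_HA_H\prod_{a\in H}\frac{Y_a-P_a}{P_a(1-P_a)}.$$
Condition (3) says that $\mathbb E[fu]=\mathbb E[f\psi]$ for $f=\prod_{a\in F}(Y_a-\bar P)$, and hence for every $f$ of degree at most $L$. The summands of $u$ are orthogonal given the positions. By Cauchy–Schwarz, it suffices to prove
$$\mathbb E[u^2]=\sum_H\mathbb E\Big[\frac{A_H^2}{\prod_{a\in H}P_a(1-P_a)}\Big]=O(1/n).\tag{4}$$

Call $F$ *admissible* if $|F|\le L$, it is connected, it contains nodes 1 and 2, and it has no other leaves. We set $A_H=0$ unless $H$ is admissible, and $A_H$ will depend only on the positions of the nodes of $H$. It is then enough to check (3) for admissible $F$:

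- If $F$ has a leaf other than 1 or 2, integrating over it makes every term vanish.
- A component containing neither 1 nor 2 contributes the same factor to both sides.
- If $F$ does not connect 1 to 2, both sides vanish.

A *segment* of $F$ is a maximal path, possibly closed, whose inner nodes have degree 2 and are not 1 or 2. Counting degrees shows that an admissible $F$ has $\sigma\le3\beta(F)+1$ segments. Its admissible subsets and its cycles are unions of segments.

**Labeling a segment.** Put $p_a^0=\bar p$. For a segment $S$, there is a function $\kappa_S$ of the positions of its endpoints, with $|\kappa_S|\le2^K$, such that
$$\mathbb E[w^S\mid\text{endpoints}]=\kappa_S\sum_{i=0}^K\pi_i,\qquad\text{where }\pi_i=\mathbb E[(p^i)^S\mid\text{endpoints}].\tag{5}$$
To see this, expand $w_a=\sum_{\emptyset\ne I\subseteq[K]}s_I\prod_{i\in I}(p^i_a-\bar p)$, where $|s_I|\le1$. Integrating over inner nodes kills every product in which $I$ changes along $S$. What remains is $\sum_Is_I^{|S|}\prod_{i\in I}(\pi_i-\pi_0)$, whose absolute value is at most $2^K\sum_i\pi_i$.

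We therefore give segments *labels* in $\{0,\dots,K\}$. For a labeled edge set $Z$, let $p^Z$ be the product of $p_a^i$ over its edges, each with its own label $i$. Let $\hat\beta(Z)$ be the sum of the cyclomatic numbers of its label classes $1,\dots,K$. Let $\mathcal R_Z$ average a function over independent uniform translations, in each category $i$, of the components formed by the label-$i$ edges of $Z$. Isolated nodes count as components. This operator preserves expectations.

**Long edges as noise.** Let $q_a$ be proportional to $\sum_{i\ge1}p_a^i\mathbf 1\{a\text{ has length}\ge r_{3/4}\text{ in category }i\}$, normalized to have mean 1. It has mean 1 even given one endpoint, and
$$q_a\le n^{1/4},\qquad q_a/P_a\le(4+o(1))\,n/\Lambda,\qquad 1/P_a=O(n\ln n).\tag{6}$$

**The recursion.** By the assumption on $K$, we can choose $t<e/k$ and $c\in(0,1)$ with
$$(4k/K)\,e^{1/((1-c)t)}<1.$$
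Let $\tau=(1-c)\,t\ln n$ and $\Phi(Z)=\tau\hat\beta(Z)-|Z|$.

A *history* of $F$ is a chain $\emptyset=H_0\subsetneq H_1\subsetneq\dots\subsetneq H_s=F$ with $H_1,\dots,H_s$ admissible, together with a label for each segment of $H_j$ that lies in $E_j=H_j\setminus H_{j-1}$. Start with $Z_0=\Theta_0=\emptyset$ and $B_0=-\psi$. Breaking ties by a fixed rule, define:

1. $Z_j$ maximizes $\Phi$ subject to $Z_{j-1}\subseteq Z_j\subseteq Z_{j-1}\cup E_j$.
2. $\Theta_j$ is a maximal subset of $H_j\setminus Z_j$ that is a forest after contracting the components of $Z_j$, ignoring labels.
3. $B_j=-\mathcal R_{Z_j}\big[B_{j-1}\,q^{\Theta_{j-1}}\,p^{E_j}\prod_{S\subseteq E_j}\kappa_S\big]$, where $S$ runs over the newly labeled segments.

Let $A_F$ be the sum of $B_sq^{\Theta_s}$ over all histories of $F$.

The function $B_s$ is invariant under translating components of $Z_s$, and $\Theta_s$ is a forest on these components. Hence $\mathbb E[B_sq^{\Theta_s}]=\mathbb E[B_s]$. The inner nodes of the new segments do not occur in $H_{s-1}$. So by (5), summing over the last labels gives $-\mathbb E[B_{s-1}q^{\Theta_{s-1}}w^{E_s}]$. Summing over the rest of the history gives
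$$\mathbb E[A_F]=\mathbb E[\psi w^F]-\sum_{H\subsetneq F}\mathbb E[A_Hw^{F\setminus H}],$$
which is (3).

### 6.2 Dense subgraphs are rare

Call $Z$ *dense* if $\Phi(Z')\le\Phi(Z)$ for all $Z'\subseteq Z$. Each $Z_j$ is dense. Indeed, $\hat\beta$ is supermodular, so induction gives
$$\Phi(Z')\le\Phi(Z'\cup Z_{j-1})+\Phi(Z'\cap Z_{j-1})-\Phi(Z_{j-1})\le\Phi(Z_j).$$
Every edge of a dense set lies on a cycle with a single nonzero label, since otherwise deleting it would increase $\Phi$. In particular, $Z_j$ is a union of segments of $F$.

**Lemma 6.2.** *There is a constant $\vartheta<1$ such that, if $Z$ is dense and consists of $\sigma'$ segments of $F$, then*
$$\mathbb E[p^Z]\le n^{\hat\beta(Z)-|Z|}\,\vartheta^{|Z|}\,m^{-c\hat\beta(Z)}\,O(L\ln n)^{\sigma'}.$$

*Proof.* The label classes are independent and each is dense, so assume there is only one. The *level* $M_S$ of a segment is the least power of 2 that is at least $m$ and at least the volume of each of its edge displacements. Write $M_a=M_S$ for $a\in S$. Fix the level and a longest edge of each segment. There are $O(L\ln n)^{\sigma'}$ choices.

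Run Kruskal's algorithm on the segments in order of increasing level. It rejects $\beta(Z)$ of them. Let $g(M)=k(1+\ln M)/\ln n$, which bounds the integral of $p$ over volumes up to $M$. The longest edge of a rejected segment has probability at most $2g(M_S)/M_S$. All other edges form a forest, and each integrates to at most $g(M_a)/n$. So this choice contributes at most
$$2^{\beta(Z)}\,n^{\beta(Z)-|Z|}\prod_{a\in Z}g(M_a)\prod_{S\text{ rejected}}M_S^{-1}.$$

Let $Z_{\le M}$ be the union of the segments of level at most $M$. The number of rejected segments of level above $M$ is $\beta(Z)-\beta(Z_{\le M})$. By density, this is at least $|Z\setminus Z_{\le M}|/\tau$. Integrating against $d\ln M$ gives
$$\prod_{S\text{ rejected}}M_S\ge\prod_{a\in Z}M_a^{1/\tau}.$$
The left side is also at least $m^{\beta(Z)}$. Interpolate between these bounds with weights $1-c$ and $c$. This extracts $m^{-c\beta(Z)}$ and leaves, for an edge of level $n^\gamma$, the factor
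$$(k\gamma+o(1))\,e^{-\gamma/t}\le kt/e+o(1).$$
This is bounded away from 1 because $t<e/k$. ∎

### 6.3 Proof of Theorem 6.1

Fix a history of $F$. Put
$$N_j=(Z_{j-1}\cup E_j)\setminus Z_j,\qquad \beta_j=\hat\beta(Z_{j-1}\cup E_j)-\hat\beta(Z_j).$$
The choice of $Z_j$ gives $\beta_j\le|N_j|/\tau$. Let $y_j$ be the least number of edges that must be deleted from $\Theta_{j-1}$ to leave a forest after contracting $Z_{j-1}\cup E_j$, ignoring labels. We claim that
$$\mathcal R_{Z_j}\big[p^{N_j}q^{\Theta_{j-1}}\big]\le n^{y_j/4}\,\bar p^{\,|N_j|}\,(n/m)^{\beta_j}.\tag{7}$$

To prove this, first average over translations of the unlabeled components of $Z_{j-1}\cup E_j$. These form a subgroup of the translations in $\mathcal R_{Z_j}$, and they leave $p^{N_j}$ fixed. The $y_j$ deleted edges contribute at most $n^{1/4}$ each, and the rest of $\Theta_{j-1}$ integrates to 1. Next, all but $\beta_j$ edges of $N_j$ either have label 0 or form a forest over $Z_j$ within their label class. Each of these contributes $\bar p$. Each remaining edge contributes at most $\bar k/m=\bar p\,n/m$. This proves (7).

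Write $Z=Z_s$, $N=F\setminus Z$, $\beta'=\sum_j\beta_j$ and $y=\sum_jy_j$. By (7) and induction,
$$|B_s|\le2^{K\sigma}\,n^{y/4}\,\bar p^{\,|N|}\,(n/m)^{\beta'}\,p^Z.\tag{8}$$

We next show that no cycle is charged twice. We have
$$y_j=\beta(Z_{j-1}\cup\Theta_{j-1}\cup E_j)-\beta(Z_{j-1}\cup E_j),\qquad\beta(Z_{j-1}\cup\Theta_{j-1})=\beta(Z_{j-1}).$$
By supermodularity,
$$y_j+\beta(Z_{j-1}\cup E_j)-\beta(Z_{j-1})\le\beta(H_j)-\beta(H_{j-1}).$$
An edge that closes a cycle within its label class also closes one when labels are ignored. So the left side is at least $y_j+\beta_j+\hat\beta(Z_j)-\hat\beta(Z_{j-1})$. Summing over $j$ gives
$$\Delta:=\beta(F)-\hat\beta(Z)-\beta'\ \ge\ y.\tag{9}$$

Now square (8), multiply by $(q^{\Theta_s})^2$, and divide by $\prod_{a\in F}P_a(1-P_a)$. On $Z$, use $(p_a^i)^2/P_a\le p_a^i$. On $\Theta_s$, use the second bound in (6); the remaining factor $q^{\Theta_s}$ integrates to 1. At most $\beta(F)$ edges are left, and for them we use the third bound in (6). The expectation is therefore at most
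$$(1+o(1))^{|F|}\,4^{K\sigma}\,O(\ln n)^{\beta(F)}\Big(\frac{4k}{Kn}\Big)^{|N|}n^{y/2+2\beta'}\,m^{-2\beta'}\,\mathbb E[p^Z].$$

One factor $n^{\beta'}$ is at most $e^{|N|/((1-c)t)}$. By our choice of $t$ and $c$, it is absorbed by $(4k/K)^{|N|}$. Apply Lemma 6.2. By (9), the remaining power of $n$ is at most $n^{\beta(F)-|F|-\Delta/2}$, and $n^{-\Delta/2}\le m^{-c\Delta}$. If $F$ has $\nu$ nodes, then $|F|-\beta(F)=\nu-1$. So each history contributes at most
$$O(1)\cdot n^{1-\nu}\,\vartheta_1^{|F|}\,\big((L\ln n)^{C}m^{-c}\big)^{\beta(F)}$$
for some constants $\vartheta_1<1$ and $C$.

The set $F$ has at most $((K+1)\sigma)^\sigma$ histories, so bounding the square of their sum costs a factor $O(1)\cdot(2L)^{O(\beta(F))}$. An admissible set is determined by the multigraph of its segments, their lengths, and the names of $\nu-2$ nodes. Hence there are at most $n^{\nu-2}(2L)^{O(\beta)}$ admissible sets with a given size and a given cyclomatic number $\beta$. Altogether,
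$$\mathbb E[u^2]\le\frac{O(1)}n\sum_{\ell\ge1}\vartheta_1^\ell\sum_{\beta\ge0}\big((L\ln n)^{C'}m^{-c}\big)^\beta.$$
This is $O(1/n)$ when $c_0$ is small and $C_0$ is large, which proves (4). Since $\mathbb E[\psi^2]=(1-o(1))n^{\alpha-1}$, the theorem follows. ∎

## 7. Conclusions

For independently placed categories of constant degree, the recoverable fraction of each category is governed by a 2-core and does not depend on how many other categories are present. Computation appears to be the real constraint. Polynomial time suffices for up to $e^{k/e}/k$ categories at resolutions above $e/k$. Beyond $4ke^{k/e}$ categories, low-degree polynomials fail, provided the link probability is flat at polylogarithmic scales. Three questions remain.

1. Can resolutions between $1/k$ and $e/k$ be reached in polynomial time when $K<e^{k/e}/k$?
2. Where does the computational threshold lie within the remaining factor of $4k^2$, and does the lower bound hold for $m=1$?
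3. How much correlation between the categories can these thresholds tolerate?
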